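\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\allowdisplaybreaks

\begin{document}
\title{Systems of BSDEs with monotonicity conditions under $G$-framework:\\ a sharp criterion and finite time blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems of $G$-BSDEs whose generator is Lipschitz and diagonal in $z$, has a given modulus of continuity in $y$, and is monotone in $y$ with respect to a given norm. For every non-degenerate nonlinear $G$, we prove that existence for all such data and uniqueness for all such data are each equivalent to the following condition: the norm is a weighted maximum norm, or the modulus satisfies Osgood's condition. In particular, the classical theorem for Euclidean monotone generators fails for two equations, however small the volatility uncertainty. For diagonal volatility uncertainty in sufficiently high dimension, we also construct a large system of Hamilton-Jacobi-Bellman equations, with an autonomous strictly monotone nonlinearity vanishing at the origin, which has a smooth solution that starts from zero and blows up in finite time. As an application, we compute the exact sensitivity of linearly interdependent utilities to their terminal payoffs.
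\end{abstract}

\textbf{MSC-classification}: 60G65, 60H10, 35K40, 35B44

\section{Introduction}\label{sec1}

In 1990, Pardoux and Peng \cite{PP90} solved systems of backward stochastic differential equations (BSDEs for short) with Lipschitz generators. The Lipschitz condition in the unknown $y$ is too strong for several applications, among them the stochastic differential utility of Duffie and Epstein \cite{DE}. Its standard substitute is the monotonicity condition
\begin{equation}\label{euclid}
\langle y-y',f(t,y,z)-f(t,y',z)\rangle\le\mu|y-y'|^2 ,
\end{equation}
which goes back to Peng \cite{Peng91}. Darling and Pardoux \cite{DP97} proved that \eqref{euclid}, together with continuity and linear growth in $y$ and Lipschitz continuity in $z$, gives existence and uniqueness. Pardoux \cite{Pardoux99} and Briand et al.\ \cite{BDHPS} allowed general growth in $y$. All these theorems hold for any number of equations.

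Under volatility uncertainty, Hu et al.\ \cite{HJPS1,HJPS2} developed the theory of scalar BSDEs driven by $G$-Brownian motion. Liu \cite{Liu} extended it to Lipschitz systems
\begin{equation}\label{system}
Y^i_t=\xi^i+\int_t^Tf^i(s,Y_s,Z^i_s)\,ds-\int_t^TZ^i_s\,dB_s-(K^i_T-K^i_t),\qquad 1\le i\le n,
\end{equation}
where each $K^i$ is a non-increasing $G$-martingale. Such a generator is called diagonal in $z$. Monotone generators were treated by Song \cite{Song} and by Li and Zhang \cite{LZ}, and for second order BSDEs by Possama\"{\i} \cite{Pos} and by Popier and Zhou \cite{PZ}; see \cite{He,WZ} for other non-Lipschitz conditions. Tang \cite{Tang} obtained the dynamic programming principle and the Hamilton-Jacobi-Bellman (HJB for short) equation for generators that are uniformly continuous and monotone in $y$. That paper is our starting point.

Each of these works on monotone generators under volatility uncertainty concerns a single equation. The classical proof does not extend to \eqref{system}: It\^o's formula for $|Y-Y'|^2$ produces one non-increasing $G$-martingale for each component, and their sum need not be a $G$-martingale. We show that the classical theorem itself is false, and we determine what replaces it.

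Our first result, Theorem \ref{main}, concerns generators that are Lipschitz and diagonal in $z$, have a concave modulus of continuity $\varpi$ in $y$, and are monotone in $y$ for a norm $\|\cdot\|$ on $\R^n$. Let $G$ be non-degenerate and nonlinear. Then existence for all data in this class, and uniqueness for all data in this class, are each equivalent to
\[
\|y\|=\max_i|y^i|/w_i\ \text{ for some weights }w_i>0,\qquad\text{or}\qquad\int_0^1\frac{dr}{\varpi(r)}=\infty .
\]
In the second case monotonicity is not needed. So monotonicity relaxes the required modulus of continuity for weighted maximum norms and for no other norm. When $n=1$ every norm is of this type, which explains the scalar theory. When $n\ge2$, a bounded continuous deterministic generator satisfying \eqref{euclid} can have two solutions for one bounded terminal value and no solution for another. For weighted maximum norms we also allow arbitrary growth in $y$, provided that the data are bounded.

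The counterexamples in Theorem \ref{main} use time-dependent generators and path-dependent terminal values. Our second result, Theorem \ref{blowup}, shows that the failure persists for autonomous Markovian equations. Suppose that each of the $d$ coordinates of $B$ has its own variance in $[\underline\sigma^2,\bar\sigma^2]$, and set $\nu=(\bar\sigma^2-\underline\sigma^2)/(\bar\sigma^2+\underline\sigma^2)$. For $d\ge3200\nu^{-2}$ and $n=3d4^d$, we construct $f$, strictly monotone in the Euclidean sense and with $f(0)=0$, such that
\begin{equation}\label{hjb}
\partial_tu^i=G(D^2u^i)+f^i(u),\qquad1\le i\le n,
\end{equation}
has a smooth spatially periodic solution that starts from zero and blows up in finite time. All components have the same diffusion operator, and every solution of $\dot y=f(y)$ decays exponentially. No such solution of \eqref{hjb} exists if $d\le\nu^{-2}$, so the order of the dimension is optimal.

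The reason for the first result is that the conditional $G$-expectation of a vector can be a componentwise maximum, even over an arbitrarily short time. Different components then select different scenarios, and boxes are the only norm balls that control differences under this operation. For the second result we use the convexity of $G$: it turns oscillations in $d-1$ directions into a drift, which amplifies an oscillation in the remaining direction.

Several tools come from earlier work. Monotonicity for a general norm is the accretivity of Kato \cite{Kato}, and conditions of maximum norm type are familiar for viscosity solutions of weakly coupled systems, see Ishii and Koike \cite{IK}. Quasi-continuous indicator functions were studied by Hu et al.\ \cite{HWZ}. Pierre and Schmitt \cite{PS} obtained blow-up for reaction-diffusion systems with unequal linear diffusions and dissipation of mass; as they did, we choose the solution first and the nonlinearity afterwards. The passage between monotone and Lipschitz maps is due to Minty \cite{Minty}.

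Section \ref{sec2} collects the facts on $G$-expectation that we need. Section \ref{sec3} proves the criterion for well-posedness, and Section \ref{sec4} treats the HJB system. Section \ref{sec5} discusses interdependent utilities. The trigonometric estimates for Section \ref{sec4} are in the Appendix.

\section{Preliminaries}\label{sec2}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|\cdot\|_\infty$ for the maximum norm on $\R^n$. Upper indices denote components. Maxima, inequalities and expectations of vectors are taken componentwise.

\subsection{$G$-expectation}

The following facts can be found in \cite{DHP,HJPS1,Peng19}. Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R^d)$, and let
\[
G(A)=\frac12\max_{\gamma\in\Gamma}\tr[\gamma A],
\]
where $\Gamma$ is a compact convex set of positive definite matrices. Thus $G$ is always non-degenerate. It is \emph{nonlinear} if $\Gamma$ has more than one element.

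Let $\E$ and $\E_t$ be the $G$-expectation and the conditional $G$-expectation. The space $L^p_G(\Omega_t)$ is the completion, under $\E[|\cdot|^p]^{1/p}$, of the space $L_{ip}(\Omega_t)$ of bounded Lipschitz cylinder functions. The spaces $M_G^p(0,T)$ and $S_G^p(0,T)$ are the usual completions of step processes and of cylinder processes under $\E[\int_0^T|\eta_t|^pdt]^{1/p}$ and $\E[\sup_t|\eta_t|^p]^{1/p}$. We use the same symbols for vector-valued variables. A bounded element of $L_G^1$ or $M_G^1$ belongs to the corresponding space for every $p$.

Let $\mathcal P$ be the set of probability measures $P$ with $E_P\le\E$ on $L_{ip}(\Omega_T)$. Then $\E=\sup_{P\in\mathcal P}E_P$ on $L^1_G(\Omega_T)$. Under each $P\in\mathcal P$, $B$ is a martingale with $d\langle B\rangle_t/dt\in\Gamma$. The Wiener measure with covariance $\gamma$ belongs to $\mathcal P$ for each $\gamma\in\Gamma$. Relations between random variables hold quasi-surely (q.s.), that is, $P$-a.s.\ for all $P\in\mathcal P$.

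The maps $\E_t:L^1_G(\Omega_T)\to L_G^1(\Omega_t)$ are monotone, sublinear and time consistent. For bounded $a,b\in L^1_G(\Omega_t)$ and $Z\in M_G^2(0,T)$,
\begin{equation}\label{cond}
\E_t\Big[aX+b+\int_t^TZ_s\,dB_s\Big]=a^+\E_t[X]+a^-\E_t[-X]+b .
\end{equation}
For symmetric matrix-valued $\eta\in M_G^1(0,T)$, the process $\frac12\int_0^t\tr[\eta_s\,d\langle B\rangle_s]-\int_0^tG(\eta_s)ds$ is a non-increasing $G$-martingale.

\subsection{Systems of $G$-BSDEs with Lipschitz coefficients}

For $z=(z^1,\dots,z^n)$ we write $f(t,y,z)=(f^i(t,y,z^i))_{i\le n}$, and we omit $\omega$. A \emph{solution} of \eqref{system} is a triple $(Y,Z,K)$ satisfying the equation, such that $Y\in S_G^2(0,T)$, $Z\in M_G^2(0,T)$, and each $K^i$ is a non-increasing $G$-martingale with $K_0^i=0$ and $K^i_T\in L_G^2(\Omega_T)$.

We call $f$ a \emph{Lipschitz generator} if it is uniformly Lipschitz in $(y,z)$ and $f(\cdot,y,z)\in M_G^2(0,T)$ for all $(y,z)$. In that case $f(\cdot,Y,Z)\in M_G^2(0,T)$ whenever $Y,Z\in M_G^2(0,T)$, see \cite[Lemma 3.3]{Liu}.

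\begin{theorem}[\cite{HJPS1,HJPS2,Liu}]\label{lip}
Let $f,f'$ be Lipschitz generators and $\xi,\xi'\in L_G^2(\Omega_T)$.
\begin{enumerate}
\item[(i)] If $\xi\in L_G^p(\Omega_T)$ and $f(\cdot,y,z)\in M_G^p(0,T)$ for some $p>2$ and all $(y,z)$, then \eqref{system} has a unique solution.
\item[(ii)] Solutions $(Y,Z,K)$ and $(Y',Z',K')$ with data $(\xi,f)$ and $(\xi',f')$ satisfy
\[
|Y_t-Y'_t|^2\le C\,\E_t\Big[|\xi-\xi'|^2+\Big(\int_t^T|f-f'|(s,Y'_s,Z'_s)\,ds\Big)^2\Big].
\]
\item[(iii)] Let $n=1$. If $\xi\le\xi'$ and $f\le f'$, then $Y\le Y'$. Without any ordering of the data,
\[
\|Z-Z'\|_{M_G^2}^2\le C\|Y-Y'\|_{S_G^2}\big(\|Y\|_{S_G^2}+\|Y'\|_{S_G^2}+\|f(\cdot,0,0)\|_{M_G^2}+\|f'(\cdot,0,0)\|_{M_G^2}\big).
\]
\end{enumerate}
The constants depend only on $T$, $G$, $n$ and the Lipschitz constants.
\end{theorem}

In the arXiv version of \cite{Liu}, these are Theorem 3.5, Proposition 3.8, Theorem 2.6 and Proposition 2.9. If $f$ does not depend on $z$, then by \eqref{cond} every solution satisfies
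\begin{equation}\label{mild}
Y_t=\E_t\Big[\xi+\int_t^Tf(s,Y_s)\,ds\Big].
\end{equation}
Conversely, suppose that \eqref{mild} holds and that $\xi\in L_G^2(\Omega_T)$ and $f(\cdot,Y)\in M_G^2(0,T)$ are bounded. Then $Y$ is the first component of a solution, by Theorem \ref{lip}(i) applied to the frozen generator $f(s,Y_s)$.

\section{Well-posedness under monotonicity conditions}\label{sec3}

\subsection{Problem formulation}

Fix a norm $\|\cdot\|$ on $\R^n$. For $x\ne0$, let $J(x)$ be the set of linear functionals $\ell$ of dual norm one with $\ell(x)=\|x\|$.

\begin{definition}
The norm is a \emph{weighted maximum norm} if $\|y\|=\max_i|y^i|/w_i$ for some $w_i>0$. A \emph{modulus} is a continuous, concave, non-decreasing function $\varpi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an \emph{Osgood modulus} if $\int_0^1dr/\varpi(r)=\infty$.
\end{definition}

Given the norm and a modulus $\varpi$, we consider the following assumptions. The inequalities are required for all values of the arguments.
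\begin{enumerate}
\item[{\bf(H1)}] There is $p>2$ such that $f(\cdot,y,z)\in M_G^p(0,T)$ for all $(y,z)$, and $\xi\in L_G^p(\Omega_T)$.
\item[{\bf(H2)}] There is $L\ge0$ such that $\|f(t,y,z)-f(t,y',z')\|\le\varpi(\|y-y'\|)+L|z-z'|$.
\item[{\bf(H3)}] There is $\mu\ge0$ such that $\ell\big(f(t,y,z)-f(t,y',z)\big)\le\mu\|y-y'\|$ for $y\ne y'$ and $\ell\in J(y-y')$.
\end{enumerate}
For the Euclidean norm, {\bf(H3)} is \eqref{euclid}.

\begin{theorem}\label{main}
Let $G$ be nonlinear. Fix $T>0$, a norm $\|\cdot\|$ on $\R^n$ and a modulus $\varpi$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $(\xi,f)$ satisfying {\bf(H1)}-{\bf(H3)}, equation \eqref{system} has at least one solution.
\item[(b)] For all $(\xi,f)$ satisfying {\bf(H1)}-{\bf(H3)}, equation \eqref{system} has at most one solution.
\item[(c)] $\|\cdot\|$ is a weighted maximum norm, or $\varpi$ is an Osgood modulus.
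\end{enumerate}
If (c) fails, there is a deterministic, bounded, continuous $f(t,y)$, satisfying {\bf(H2)} and {\bf(H3)} with $\mu=0$, for which one bounded terminal value in $L_G^2(\Omega_T)$ gives two solutions and another gives none.
\end{theorem}

\subsection{Weighted maximum norms}

For the positive part we use a weaker form of monotonicity.
\begin{enumerate}
\item[{\bf(H3$'$)}] There is an Osgood modulus $\rho$ such that $f^i(t,y,z^i)-f^i(t,y',z^i)\le\rho(\|y-y'\|_\infty)$ whenever $y^i-y'^i=\|y-y'\|_\infty$.
\end{enumerate}
This condition does not prescribe the sign of the dependence of $f^i$ on $y^j$ for $j\ne i$.

\begin{theorem}\label{positive}
Let {\bf(H1)} and {\bf(H3$'$)} hold.
\begin{enumerate}
\item[(i)] If {\bf(H2)} holds for some modulus, then \eqref{system} has a unique solution.
\item[(ii)] Suppose only that, for each $R$, the inequality in {\bf(H2)} holds for $\|y\|,\|y'\|\le R$, with a modulus depending on $R$. If $\xi$ and $f(\cdot,0,0)$ are bounded, then \eqref{system} has exactly one solution with bounded $Y$.
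\end{enumerate}
\end{theorem}

The proof rests on an estimate that does not involve Lipschitz constants. For $\varepsilon>0$ define $\eta(\varepsilon)$ by
\[
\int_{(1+2T)\varepsilon}^{\eta(\varepsilon)}\frac{dr}{\rho(r)}=T .
\]
It is finite because $\rho$ is concave, and $\eta(0+)=0$ because $\rho$ is an Osgood modulus.

\begin{lemma}\label{stab}
Let $h$ be a Lipschitz generator satisfying {\bf(H3$'$)}, and let $\phi,\phi'\in M_G^2(0,T)$. Let $Y,Y'$ be the first components of solutions with data $(\xi,h+\phi)$ and $(\xi',h+\phi')$. If $\|\xi-\xi'\|_\infty$, $\|\phi_t\|_\infty$ and $\|\phi'_t\|_\infty$ are at most $\varepsilon$, then $\sup_t\|Y_t-Y'_t\|_\infty\le\eta(\varepsilon)$ q.s.
\end{lemma}

\begin{proof}
Let $N$ be a Lipschitz constant of each $h^i$ in $y^i$. If $\|y-y'\|_\infty\le r$, then
\begin{equation}\label{key}
h^i(t,y,z)-h^i(t,y',z)+N(y^i-y'^i)\le Nr+\rho(r).
\end{equation}
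Indeed, the left side is non-decreasing in $y^i$. We may therefore raise $y^i$ to $y'^i+r$, and then {\bf(H3$'$)} applies.

Let $m(t)$ be the smallest number in $[\varepsilon,\infty)$ that bounds $\sup_{s\ge t}\|Y_s-Y'_s\|_\infty$ q.s. It exists by Theorem \ref{lip}(ii), and it is non-increasing in $t$. Set $g=Nm+\rho(m)+2\varepsilon$ and
\[
M(t)=\varepsilon+\int_0^{T-t}e^{-Nr}\big(g(t+r)-N\varepsilon\big)\,dr .
\]
Then $M$ is non-increasing, $M(T)=\varepsilon$, and $\dot M=NM-g$ a.e.

Fix $i$. The process $Y^i$ solves the scalar equation with generator
\[
k(s,y,z)=h^i(s,Y_s,z)+N(Y^i_s-y)+\phi^i_s .
\]
Define $k'$ in the same way from $Y'$ and $\phi'$. Then $Y'^i+M$ solves the scalar equation with data $(\xi'^i+\varepsilon,k'+g)$. By \eqref{key}, $k\le k'+g$. Theorem \ref{lip}(iii) gives $Y^i\le Y'^i+M$.

Exchanging $Y$ and $Y'$, we obtain $m\le M$. Hence $-\dot M\le\rho(M)+2\varepsilon$, and
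\[
M(t)\le(1+2T)\varepsilon+\int_t^T\rho(M(s))\,ds .
\]
Bihari's inequality yields $m(0)\le M(0)\le\eta(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
All norms are equivalent, so we may take $\|\cdot\|=\|\cdot\|_\infty$ in {\bf(H2)}. Let $f_k$ be the convolution of $f$ in $y$ with a smooth probability density supported in $\{\|y\|_\infty\le1/k\}$. It satisfies {\bf(H3$'$)} with the same $\rho$, and it is Lipschitz in $z$ with the same $L$. It satisfies {\bf(H1)} because the Riemann sums of the convolution converge uniformly in $(t,\omega)$.

(i) Here $f_k$ is a Lipschitz generator and $\|f_k-f\|_\infty\le\varpi(1/k)$. In particular $f(\cdot,Y,Z)\in M_G^2(0,T)$ for $Y,Z\in M_G^2(0,T)$. Let $(Y^k,Z^k,K^k)$ be the solution with data $(\xi,f_k)$. For $l\ge k$, apply Lemma \ref{stab} with $h=f_k$, $\phi=0$ and $\phi'=(f_l-f_k)(\cdot,Y^l,Z^l)$. We get
\[
\sup_t\|Y^k_t-Y^l_t\|_\infty\le\eta\big(2\varpi(1/k)\big).
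\]
Thus $Y^k$ converges uniformly to some $Y\in S_G^2(0,T)$.

The $i$th component of $Y^k$ solves the scalar equation with generator $(s,z)\mapsto f_k^i(s,Y^k_s,z)$. These generators have Lipschitz constant $L$, and their values at $z=0$ are bounded in $M_G^2(0,T)$. By Theorem \ref{lip}(iii), $Z^k$ converges in $M_G^2(0,T)$ to some $Z$. It follows that $f_k(\cdot,Y^k,Z^k)\to f(\cdot,Y,Z)$ in $M_G^2(0,T)$. The equation now shows that $\E[\sup_t|K^k_t-K_t|^2]\to0$ for some process $K$. Its components are non-increasing $G$-martingales, and $(Y,Z,K)$ is a solution.

Any solution $(Y,Z,K)$ also solves the system with generator $f_k+\phi$, where $\phi=(f-f_k)(\cdot,Y,Z)$. By Lemma \ref{stab}, the first components of two solutions differ by at most $\eta(\varpi(1/k))$ for every $k$, so they coincide. Theorem \ref{lip}(iii) then identifies $Z$, and the equation identifies $K$.

(ii) Choose $\varepsilon_0>0$ bounding $\|\xi\|_\infty$ and all $\|f_k(\cdot,0,0)\|_\infty$, and let $R\ge\eta(\varepsilon_0)$. Let $\Pi$ be the coordinatewise projection on $[-R,R]^n$. Let $N_k$ be a Lipschitz constant of $f_k$ in $y$ on $[-3R,3R]^n$, and set
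\[
h_k(t,y,z)=f_k(t,\Pi y,z)+N_k\Pi y-N_ky .
\]
This is a Lipschitz generator. Suppose $y^i-y'^i=\|y-y'\|_\infty=r$. The proof of \eqref{key} applies to $f_k$ at the points $\Pi y,\Pi y'$, with radius $\|\Pi y-\Pi y'\|_\infty\le r\wedge2R$. It gives
\[
h_k^i(t,y,z)-h_k^i(t,y',z)\le N_kr+\rho(r)-N_kr=\rho(r).
\]
So $h_k$ satisfies {\bf(H3$'$)}. The zero process solves the system with data $(0,h_k-h_k(\cdot,0,0))$. By Lemma \ref{stab}, the solution with data $(\xi,h_k)$ therefore stays in $[-R,R]^n$. On this cube $h_k=f_k$ converges uniformly to $f$, so the proof of (i) applies with $h_k$ in place of $f_k$. For uniqueness, take $R$ large enough to bound the two given solutions as well.
\end{proof}

\subsection{Two kinds of quasi-continuous events}

Let $G$ be nonlinear. Choose a unit vector $\mathbf a\in\R^d$ and $\gamma_0,\gamma_1\in\Gamma$ such that
\[
\sigma_0^2:=\langle\gamma_0\mathbf a,\mathbf a\rangle=\min_{\gamma\in\Gamma}\langle\gamma\mathbf a,\mathbf a\rangle<\max_{\gamma\in\Gamma}\langle\gamma\mathbf a,\mathbf a\rangle=\langle\gamma_1\mathbf a,\mathbf a\rangle=:\sigma_1^2 .
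\]
Set $\beta=\langle\mathbf a,B\rangle$ and, for $s<t$,
\[
\Lambda_{s,t}=\frac{\langle\beta\rangle_t-\langle\beta\rangle_s-\sigma_0^2(t-s)}{(\sigma_1^2-\sigma_0^2)(t-s)}\in[0,1].
\]
Then $\E_s[\Lambda_{s,t}]=1$ and $\E_s[-\Lambda_{s,t}]=0$. The next lemma realizes both averages and maxima as conditional expectations over any time interval.

\begin{lemma}\label{events}
Let $s<t$ and $\theta\in(0,1)$. There are an event $A$ and a random index $I\in\{1,\dots,n\}$, depending only on the increments of $B$ on $[s,t]$, such that $\mathbf 1_A,I\in L_G^2(\Omega_t)$ and
\[
\E_s[a\mathbf 1_A+b\mathbf 1_{A^c}]=\theta a+(1-\theta)b,\qquad\E_s[a_I]=\max_ja_j
\]
for all bounded $a,b,a_1,\dots,a_n\in L_G^2(\Omega_s)$.
\end{lemma}

\begin{proof}
We first show that for $X\in L_G^2(\Omega_s)$ with values in $[0,1]$ there are an event $A$ and $\zeta\in M_G^2(s,t)$ such that
\begin{equation}\label{coin}
\mathbf 1_A=X+\int_s^t\zeta_r\,d\beta_r .
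\end{equation}
Consider on $[s,t)$ the $G$-SDE
\[
dM_r=\zeta_r\,d\beta_r,\qquad\zeta_r=(t-r)^{-1/2}\big(M_r(1-M_r)\big)^+,\qquad M_s=X .
\]
Its coefficient is Lipschitz on compact subintervals, so it has a unique solution \cite{Peng19}. Fix $P\in\mathcal P$. Both $M$ and $1-M$ solve homogeneous linear equations with locally bounded coefficients. Hence $M$ stays in $(0,1)$ on $\{0<X<1\}$ and is constant elsewhere.

The function $w(x)=\sqrt{x(1-x)}$ satisfies $w''=-1/(4w^3)$. By It\^o's formula,
\[
w(M_r)\exp\Big(\frac18\int_s^r\frac{d\langle\beta\rangle_u}{t-u}\Big)
\]
is a nonnegative local martingale. Therefore $E_P[w(M_r)]\le((t-r)/(t-s))^{\sigma_0^2/8}$. For $r<r'<t$,
\[
\sigma_0^2E_P\Big[\int_r^{r'}\zeta_u^2\,du\Big]\le E_P[M_{r'}^2-M_r^2]\le E_P[M_r(1-M_r)]\le E_P[w(M_r)].
\]
These bounds are uniform in $P$. Thus $\zeta\in M_G^2(s,t)$, and $M_r$ converges in $L_G^2$ to a variable with values in $\{0,1\}$. This proves \eqref{coin}.

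The choice $X=\theta$ gives the first formula, by \eqref{cond}. Next let $s<s'<t$, and apply \eqref{coin} on $[s',t]$ with $X=\Lambda_{s,s'}$. The resulting event $A'$ satisfies
\[
\E_s[a\mathbf 1_{A'}+b\mathbf 1_{(A')^c}]=\E_s[b+(a-b)\Lambda_{s,s'}]=a\vee b .
\]
Take such events $A'_1,\dots,A'_{n-1}$ on consecutive subintervals of $[s,t]$. Let $I$ be the first $j$ for which $A'_j$ occurs, and let $I=n$ if there is none. Backward induction gives the second formula.
\end{proof}

\subsection{The remaining norms}

We now construct a monotone vector field with $n$ pairs of trajectories. All pairs start with the same difference $v$, and the $i$th pair enlarges the $i$th coordinate of this difference.

\begin{lemma}\label{field}
Suppose that $\|\cdot\|$ is not a weighted maximum norm. Then there are numbers $\tau>0$, $\kappa>1$, $R>1$, vectors $v\ne0$ and $b_i,b'_i$ ($1\le i\le n$), and a continuous map $F:[0,\tau]\times\R^n\to\R^n$ with the following properties.
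\begin{enumerate}
\item[(i)] $F(r,0)=0$ and $\|F\|\le2R$. Each $F(r,\cdot)$ is $2$-Lipschitz and satisfies {\bf(H3)} with $\mu=0$. If $\|y\|,\|y'\|\ge R$, then $\|F(r,y)-F(r,y')\|\le2R\|y-y'\|/\|y\|$.
\item[(ii)] The flow of $dy/dr=F(r,y)$ from $0$ to $\tau$ maps $e^\tau b_i$ to $b_i$, and maps $e^\tau b_i+v$ to $b'_i$.
\item[(iii)] $\max_ib_i=v$, $\max_ib'_i=(1+\kappa)v$, and $e^\tau b_i\ne v/\kappa$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Necessarily $n\ge2$. Let $w_i=\max\{|y^i|:\|y\|\le1\}$. The unit ball is a convex subset of the box $\prod_i[-w_i,w_i]$, and by assumption it is not the whole box. So the box has a vertex $v$ with $\|v\|>1$. For each $i$ choose $x_i$ with $\|x_i\|\le1$ and $x_i^i=v^i$. Fix $c\in(1,\|v\|)$ and set
\[
D_i(r)=e^{-r}v+c(1-e^{-r})x_i .
\]
Choose $\tau>0$ so small that $c\le\|D_i(r)\|\le\|v\|$ on $[0,\tau]$ for all $i$; the upper bound holds by convexity. Then
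\[
D_i^i(\tau)=\kappa v^i,\qquad\kappa:=e^{-\tau}+c(1-e^{-\tau})>1 .
\]
Define $b_i$ by $b_i^i=v^i$ and $b_i^j=v^j-M$ for $j\ne i$, and put $b'_i=b_i+D_i(\tau)$. For $M$ large, (iii) holds, and the points $0,b_1,\dots,b_n$ have mutual distances greater than $4\|v\|$.

Let $\psi(y)=\min\{\|y\|,\,c,\,(2\|v\|-\|y\|)^+\}$ and $R=e^\tau\max_i\|b_i\|+3\|v\|$. Define
\[
F(r,y)=\sum_{i=1}^n\psi(y-e^{\tau-r}b_i)\,x_i-\frac{Ry}{R\vee\|y\|}.
\]
The terms of the sum are $1$-Lipschitz in $y$. Their supports are disjoint, avoid $0$, and lie in $\{\|y\|<R\}$. Hence the sum is $1$-Lipschitz, $F(r,0)=0$ and $\|F\|\le2R$. Since $\psi(0)=0$ and $\psi(D_i(r))=c$, both $e^{\tau-r}b_i$ and $e^{\tau-r}b_i+D_i(r)$ solve $dy/dr=F(r,y)$. This is (ii).

The set $J(x)$ is unchanged when $x$ is multiplied by a positive number. So the monotonicity and Lipschitz inequalities can be added along a subdivided segment. It suffices to check them when $y,y'$ both lie in $\{\|\cdot\|\le R\}$, or both lie in $\{\|\cdot\|\ge R\}$.

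In the first case $F$ is a $1$-Lipschitz map minus the identity, and both inequalities follow. In the second case
\[
F(r,y)-F(r,y')=-\frac R{\|y\|}\Big(y-y'+(\|y'\|-\|y\|)\frac{y'}{\|y'\|}\Big).
\]
The last term in the bracket has norm at most $\|y-y'\|$. Thus the bracket has norm at most $2\|y-y'\|$, and every $\ell\in J(y-y')$ is nonnegative on it. This completes (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (c). If $\varpi$ is an Osgood modulus, then {\bf(H2)} implies {\bf(H3$'$)} with $\rho=C\varpi$. If $\|y\|=\max_i|y^i|/w_i$, divide the $i$th equation by $w_i$; then {\bf(H3)} gives {\bf(H3$'$)} with $\rho(r)=(1+\mu)r$. In both cases Theorem \ref{positive} gives (a) and (b).

Now assume that (c) fails. We use the objects of Lemma \ref{field}.

{\bf Step 1. The generator.} Set
\[
\theta=\kappa^{-1/2},\qquad\delta_k=\theta^k,\qquad\lambda_k=\frac{\varpi(\delta_k)}{4R\delta_k}.
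\]
Since $(1-\theta)\delta_k/\varpi(\delta_k)\le\int_{\delta_{k+1}}^{\delta_k}dr/\varpi(r)$, we have $\sum_k1/\lambda_k<\infty$. Put $t_k=T-6\tau\sum_{j\ge k}1/\lambda_j$, and fix $k_0\ge2$ with $t_*:=t_{k_0}>0$.

For $k\ge k_0$, divide $[t_k,t_{k+1}]$ into three equal parts. On the middle third choose a $C^1$ function $r_k$ that decreases from $\tau$ to $0$, with $|\dot r_k|\le\lambda_k$ and $\dot r_k=0$ at both ends. On this third define
\[
f(t,y)=\delta_k|\dot r_k(t)|\,F\big(r_k(t),y/\delta_k\big).
\]
Set $f=0$ at all other times of $[0,T]$.

On $[t_k,t_{k+1}]$ we have $\|f\|\le\varpi(\delta_k)$. So $f$ is bounded and continuous on $[0,T]\times\R^n$. It satisfies {\bf(H3)} with $\mu=0$, and it is uniformly Lipschitz in $y$ on each $[0,t_k]$. On $[t_k,t_{k+1}]$, the concavity of $\varpi$ gives
\[
\|f(t,y)-f(t,y')\|\le\lambda_k\min\{2\|y-y'\|,4R\delta_k\}\le\varpi(\delta_k)\min\{\|y-y'\|/\delta_k,1\}\le\varpi(\|y-y'\|),
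\]
which is {\bf(H2)}. On the same interval,
\begin{equation}\label{away}
\|f(t,y)-f(t,y')\|\le a^{-1}\varpi(1)\|y-y'\|\qquad\text{if }\|y\|,\|y'\|\ge a\ge R\delta_k .
\end{equation}

For $s\le t\le T$, let $\Phi_{s,t}$ be the forward flow of $\dot y=-f(t,y)$, defined at $t=T$ by continuity. Since $f(t,0)=0$ and $\mu=0$, the norm is non-decreasing along this flow. Moreover, $\int_{t_k}^{t_{k+1}}\sup_y\|f(t,y)\|dt\le2R\tau\delta_k$. Hence
\begin{equation}\label{flow}
\|\Phi_{t_k,t}(y)\|\ge\|y\|,\qquad\|\Phi_{t_k,t}(y)-y\|\le C\delta_k\qquad(t_k\le t\le T).
\end{equation}

{\bf Step 2. Two solutions.} By Lemma \ref{events}, take an index $I_k$ on the first third of $[t_k,t_{k+1}]$, and an event $A_k$ with parameter $\theta$ on the last third. Put
\[
E_{k_0}=\Omega_T,\qquad E_{k+1}=E_k\cap A_k,\qquad d_i=\frac{e^\tau b_i-v/\kappa}{1-\theta}\ne0 .
\]
Starting from $(\zeta_{k_0},\zeta'_{k_0})=\delta_{k_0}(v,(1+\kappa)v)$, define
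\[
(\zeta_{k+1},\zeta'_{k+1})=
\begin{cases}
\delta_{k+1}\,(v,(1+\kappa)v)&\text{on }E_{k+1},\\
\delta_k\,(d_{I_k},d_{I_k})&\text{on }E_k\setminus A_k,\\
\big(\Phi_{t_k,t_{k+1}}(\zeta_k),\Phi_{t_k,t_{k+1}}(\zeta'_k)\big)&\text{off }E_k .
\end{cases}
\]
The variables $\zeta_k,\zeta'_k$ belong to $L_G^2(\Omega_{t_k})$. They take finitely many values, all nonzero, and they coincide off $E_k$.

We solve the Lipschitz system on $[t_k,t_{k+1}]$ with terminal values $\zeta_{k+1}$ and $\zeta'_{k+1}$, one third at a time. On the last third $f=0$. Since $\theta^2=1/\kappa$, Lemma \ref{events} shows that on $E_k$ the two values at the beginning of this third are
\[
\theta\delta_{k+1}(v,(1+\kappa)v)+(1-\theta)\delta_k(d_{I_k},d_{I_k})=\delta_k(e^\tau b_{I_k},e^\tau b_{I_k}+v).
\]
Off $E_k$ the values do not change on this third. All these values are known at the beginning of the middle third, so there the system is the ordinary differential equation $\dot y=-f(t,y)$. By Lemma \ref{field}(ii), the values at the beginning of the middle third are $\delta_k(b_{I_k},b'_{I_k})$ on $E_k$, and $(\zeta_k,\zeta'_k)$ off $E_k$. On the first third $f=0$ again. By Lemma \ref{events} and Lemma \ref{field}(iii), the values at $t_k$ are $(\zeta_k,\zeta'_k)$ everywhere.

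Consequently the solutions on $[0,t_k]$ with terminal values $\zeta_k$ are consistent as $k$ varies. They define a process $Y$ on $[0,T)$ such that
\[
Y_t=\E_t\Big[\zeta_k+\int_t^{t_k}f(s,Y_s)\,ds\Big],\qquad t\le t_k .
\]
The variables $\zeta'_k$ define $Y'$ in the same way. By the construction and \eqref{flow},
\[
\|\zeta_{k+1}-\zeta_k\|+\|\zeta'_k-\zeta_k\|\le C\delta_k .
\]
So $\zeta_k$ and $\zeta'_k$ converge uniformly to the same bounded $\xi\in L_G^2(\Omega_T)$. Since $f$ is bounded, $f(\cdot,Y)$ and $f(\cdot,Y')$ belong to $M_G^2(0,T)$. Letting $k\to\infty$, we obtain \eqref{mild} for both $Y$ and $Y'$. They give two different solutions, because $Y'_0-Y_0=\kappa\delta_{k_0}v\ne0$.

{\bf Step 3. A terminal value with no solution.} Let $\bar Y^k$ equal $Y$ on $[0,t_k]$ if $k$ is even, and $Y'$ if $k$ is odd. For $t\ge t_k$ set $\bar Y^k_t=\Phi_{t_k,t}(\bar Y^k_{t_k})$. Then $\bar Y^k$ satisfies \eqref{mild} with terminal value $\xi_k:=\bar Y^k_T$. By \eqref{flow}, there are constants $a_k>0$ such that
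\[
\|\xi_k-\xi\|\le C\delta_k,\qquad\|\bar Y_t^k\|\ge2a_k\quad(t_k\le t\le T).
\]
Write $\Lambda=\Lambda_{0,t_*}$. Choose continuous functions $\chi_k:[0,1]\to[0,1]$ with disjoint supports, such that $\chi_k=1$ near $1/k$. The series
\[
\xi^*=\xi+\sum_{k\ge k_0}\chi_k(\Lambda)(\xi_k-\xi)
\]
converges uniformly, so $\xi^*$ is a bounded element of $L_G^2(\Omega_T)$.

Suppose that $Y^*$ is the first component of a solution with terminal value $\xi^*$. Fix $k$. Take a continuous $\chi\ge0$, supported in $\{\chi_k=1\}$, with $\chi(1/k)=1$. Then $\chi(\Lambda)\xi^*=\chi(\Lambda)\xi_k$. By \eqref{cond} and \eqref{mild}, for $t\ge t_*$,
\begin{equation}\label{local}
\chi(\Lambda)\|Y^*_t-\bar Y^k_t\|\le C\,\E_t\Big[\chi(\Lambda)\int_t^T\|f(s,Y^*_s)-f(s,\bar Y^k_s)\|\,ds\Big].
\end{equation}
As $f$ is bounded, $\|Y_t^*-\bar Y_t^k\|\le C(T-t)$ on $\{\chi(\Lambda)>0\}$. On this event both processes therefore have norm at least $a_k$ in a deterministic neighborhood of $T$. We use \eqref{away} near $T$, and the Lipschitz property of $f$ at earlier times. This bounds the integrand in \eqref{local}, on $\{\chi(\Lambda)>0\}$, by $C_k\|Y_s^*-\bar Y_s^k\|$. Taking $G$-expectations and applying Gronwall's inequality, we find
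\[
\chi(\Lambda)Y^*_{t_*}=\chi(\Lambda)\bar Y^k_{t_*}.
\]

For $r\in[0,1]$, let $P_r\in\mathcal P$ be the Wiener measure with covariance $(1-r)\gamma_0+r\gamma_1$. Under $P_r$ we have $\Lambda=r$ a.s. Hence
\[
E_{P_{1/k}}[Y^*_{t_*}]=
\begin{cases}\delta_{k_0}v,&k\text{ even},\\ \delta_{k_0}(1+\kappa)v,&k\text{ odd}.\end{cases}
\]
However, $r\mapsto E_{P_r}[X]$ is continuous for $X\in L_{ip}(\Omega_T)$. By uniform approximation it is continuous for every $X\in L^1_G(\Omega_T)$. This is a contradiction at $r=0$. Thus both (a) and (b) fail.
\end{proof}

\section{Blow-up for the system of HJB equations}\label{sec4}

In this section $0<\underline\sigma<\bar\sigma$ and
\begin{equation}\label{G}
G(A)=\frac12\sum_{j=1}^d\big(\bar\sigma^2A_{jj}^+-\underline\sigma^2A_{jj}^-\big)=\alpha\sum_{j=1}^d\big(A_{jj}+\nu|A_{jj}|\big),
\end{equation}
where $\alpha=(\bar\sigma^2+\underline\sigma^2)/4$ and $\nu=(\bar\sigma^2-\underline\sigma^2)/(\bar\sigma^2+\underline\sigma^2)\in(0,1)$. For vector-valued $u$, the expression $G(D^2u)$ is understood componentwise. Periodic means $2\pi$-periodic in each space variable.

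\begin{theorem}\label{blowup}
Let $G$ be given by \eqref{G}, and let $d\ge3200\nu^{-2}$, $n=3d4^d$ and $q>1$. There is a continuous $f:\R^n\to\R^n$, locally Lipschitz on $\R^n\setminus\{0\}$, such that
\[
f(0)=0,\qquad\langle y-y',f(y)-f(y')\rangle\le-\tfrac14|y-y'|^2,\qquad|f(y)|\le C|y|\big(1+|\log|y||\big)^q,
\]
and such that, for some $T_*\in(0,\infty)$, system \eqref{hjb} has a periodic solution $u\in C^\infty([0,T_*)\times\R^d)$ with $u(0,\cdot)=0$. The norm $|u(t,x)|$ does not depend on $x$, and it increases strictly to $\infty$ as $t\uparrow T_*$.
\end{theorem}

We need two lemmas. Given $x,x'\in\R^d$ and $\lambda,\lambda'\ge0$, write
\[
\delta h=\lambda h(x)-\lambda'h(x')
\]
for any function $h$ on $\R^d$. For an integer $k$, write $h_{[k]}(x)=h(kx)$.

\begin{lemma}\label{profile}
Let $d\ge3200\nu^{-2}$ and $n_0=d4^d$. There is a trigonometric polynomial $U:\R^d\to\R^{n_0}$ with $|U|\equiv1$ such that, with $Q=G(D^2U)$, for all $x,x'$, all $\lambda,\lambda'\ge0$ and all integers $k,l$,
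\begin{gather}
\langle\delta U,\delta Q\rangle\ge\frac\alpha3|\delta U|^2,\qquad|\delta Q|\le2\alpha d\,|\delta U|,\label{expand}\\
|\delta U_{[k\pm l]}|^2\le3\big(|\delta U_{[k]}|^2+|\delta U_{[l]}|^2\big).\label{add}
\end{gather}
\end{lemma}

The proof is in the Appendix. The first inequality says that the $G$-heat equation initially increases all distances on the cone generated by the range of $U$.

\begin{lemma}\label{extend}
Let $F$ be a map from a subset of $\R^n$ to $\R^n$, and let $0<c\le C$. Suppose that
\[
\langle y-y',F(y)-F(y')\rangle\le-c|y-y'|^2,\qquad|F(y)-F(y')|\le C|y-y'| .
\]
Then $F$ has an extension to $\R^n$ satisfying these inequalities with $c/2$ and $2C^2/c$ in place of $c$ and $C$.
\end{lemma}

\begin{proof}
Let $N=C^2/c$. Since $C^2-2Nc+N^2\le(N-c/2)^2$, the map $y\mapsto F(y)+Ny$ is $(N-c/2)$-Lipschitz. By Kirszbraun's theorem \cite{Kirs}, it extends to $\R^n$ with the same Lipschitz constant. Subtract $Ny$ from the extension.
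\end{proof}

\begin{proof}[Proof of Theorem \ref{blowup}]
The profile $U_{[k]}$ supports growth at a rate of order $k^2$. We let the frequency change slowly with the amplitude. We use Fibonacci frequencies because, by \eqref{add}, two consecutive ones control both of their neighbors.

{\bf Step 1. A family of profiles.} Let $k_0=k_1=1$, $k_{j+1}=k_j+k_{j-1}$ and $\varphi=(1+\sqrt5)/2$. Then $\varphi^{j-1}\le k_j\le\varphi^j$. Choose a smooth $\chi:\R\to[0,1]$, supported in $(-3/2,3/2)$ and equal to $1$ on $[-1,1]$. Put
\[
b_j(\tau)=\chi(\tau-j)\Big(\sum_{l\in\mathbb Z}\chi(\tau-l)^2\Big)^{-1/2}.
\]
Write $\R^n=(\R^{n_0})^3$, and let $\iota_j$ be the inclusion of the factor numbered $j$ modulo $3$. For $\tau\ge2$ define
\[
W(\tau,x)=\sum_{j\ge1}b_j(\tau)\,\iota_jU(k_jx).
\]
Call $j$ \emph{active} if $|\tau-j|<3/2$. There are at most three active indices, and they use different factors. Hence $|W|\equiv1$. By the positive homogeneity of $G$,
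\[
H(\tau,x):=\varphi^{-2\tau}G(D_x^2W)=\sum_{j\ge1}b_j(\tau)\,k_j^2\varphi^{-2\tau}\,\iota_jQ(k_jx).
\]
For active $j$ we have $\varphi^{-5}\le k_j^2\varphi^{-2\tau}\le\varphi^3$. It follows that $\partial_\tau W$, $\partial^2_\tau W$ and $\partial_\tau H$ are bounded.

With $c=\alpha\varphi^{-5}/3$ and a constant $C$ independent of $\tau$, we have for each fixed $\tau$
\begin{equation}\label{frozen}
\langle\delta W,\delta H\rangle\ge c|\delta W|^2,\qquad|\delta H|\le C|\delta W|,\qquad|\delta\,\partial_\tau W|\le C|\delta W| .
\end{equation}
The first two inequalities follow from \eqref{expand} in each factor. For the third, let $l=\lfloor\tau\rfloor$. Then $b_l(\tau)^2\ge1/3$ and $b_{l+1}(\tau)^2\ge1/3$. The only other indices that can be active are $l-1$ and $l+2$. Since $k_{l-1}=k_{l+1}-k_l$ and $k_{l+2}=k_{l+1}+k_l$, inequality \eqref{add} gives $|\delta U_{[k_j]}|\le3|\delta W|$ for every active $j$. This proves \eqref{frozen}.

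{\bf Step 2. The solution.} Fix $\kappa\ge\max\{\varphi^4,4/c\}$. For $M\ge1$, define $R(s)$ and $\tau(s)\ge2$ on $\R$ by
\[
R(s)=(M^2+s^2)^{q/2},\qquad\varphi^{2\tau(s)}=\kappa R(s).
\]
Given $\varepsilon\in(0,1)$, to be fixed below, take $M$ so large that $|\dot R/R|$, $|\dot\tau|$ and $|\ddot\tau|$ are at most $\varepsilon$. Since $q>1$, the number $T_*=\int_\R ds/R(s)$ is finite. Define $s(t)$ for $0<t<T_*$ by $t=\int_{-\infty}^{s(t)}ds/R(s)$, and set
\[
V(s,x)=e^sW(\tau(s),x),\qquad u(t,x)=V(s(t),x).
\]
Then $|u(t,x)|=e^{s(t)}$. Each derivative of $u$ is bounded by $e^{s(t)}$ times a polynomial in $|s(t)|$. Thus $u$ extends smoothly by zero to $t\le0$. Moreover,
\begin{equation}\label{residual}
\partial_tu-G(D^2u)=R(s)\,e^s\Psi(s,x)\big|_{s=s(t)},
\end{equation}
where
\[
\Psi(s,x)=\big(W+\dot\tau(s)\,\partial_\tau W-\kappa H\big)(\tau(s),x).
\]

{\bf Step 3. The generator.} In this step, constants are independent of $\varepsilon$ until $\varepsilon$ is fixed. Take two points $(s,x)$ and $(s',x')$ with $s\ge s'$, and put
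\[
\widehat V=V(s,x)-V(s',x'),\qquad\widehat\Psi=e^s\Psi(s,x)-e^{s'}\Psi(s',x').
\]
Apply $\delta$, with $\lambda=e^s$ and $\lambda'=e^{s'}$, to the functions $W(\tau(s),\cdot)$ and $\Psi(s,\cdot)$. By \eqref{frozen},
\[
\langle\delta W,\delta\Psi\rangle\le(-3+C\varepsilon)|\delta W|^2,\qquad|\delta\Psi|\le C|\delta W| .
\]
Both $W(\tau(s),x)$ and $\Psi(s,x)$ are $C\varepsilon$-Lipschitz in $s$. Using $|W|\equiv1$ in the last inequality below, we get
\[
|\widehat V-\delta W|+|\widehat\Psi-\delta\Psi|\le C\varepsilon\,e^{s'}(s-s')\le C\varepsilon(e^s-e^{s'})\le C\varepsilon|\delta W| .
\]
Hence there is $C_1\ge1$ such that, for all sufficiently small $\varepsilon$,
\[
\langle\widehat V,\widehat\Psi\rangle\le-|\widehat V|^2,\qquad|\widehat\Psi|\le C_1|\widehat V| .
\]
Taking $\lambda'=0$ gives the same inequalities for the pair $(V(s,x),e^s\Psi(s,x))$ itself.

Therefore the formulas
\[
F(V(s,x))=e^s\Psi(s,x),\qquad F(0)=0
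\]
define a map to which Lemma \ref{extend} applies with constants $1$ and $C_1$. Denote its extension again by $F$. Set $f(0)=0$ and
\[
f(y)=R(\log|y|)\,F(y),\qquad y\ne0 .
\]
This map is continuous, is locally Lipschitz away from $0$, and has the stated growth. By \eqref{residual}, $u$ solves \eqref{hjb}.

It remains to check monotonicity. We have $|F(y)|\le2C_1^2|y|$. So for almost every $y$ and every $h\in\R^n$,
\[
\langle Df(y)h,h\rangle\le R(\log|y|)\big(-\tfrac12+2C_1^2\varepsilon\big)|h|^2 .
\]
Fix $\varepsilon$ small enough that also $2C_1^2\varepsilon\le1/4$. As $R\ge1$, the right side is at most $-|h|^2/4$. Integration along segments gives the required inequality for almost every pair $(y,y')$, and continuity gives it for every pair.
\end{proof}

For linear $G$, a BSDE with this generator and a bounded terminal value has a unique square integrable solution \cite{Pardoux99}, and It\^o's formula gives $|Y_t|\le\operatorname{ess\,sup}|\xi|$. Under volatility uncertainty we obtain the following.

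\begin{corollary}\label{cor}
Let $G$, $d$, $n$ and $f$ be as in Theorem \ref{blowup}, and let $T>0$.
\begin{enumerate}
\item[(i)] For $\xi=0$, system \eqref{system} has a solution with bounded $Y\not\equiv0$, besides the zero solution.
\item[(ii)] There is a trigonometric polynomial $\Phi$ such that \eqref{system} with $\xi=\Phi(B_T)$ has no solution with bounded $Y$.
\item[(iii)] There is a globally Lipschitz $F:\R^{n_0}\to\R^{n_0}$, with $F(0)=0$ and
\[
\langle y-y',F(y)-F(y')\rangle\le-\frac\alpha6|y-y'|^2,
\]
such that the infinite horizon system $dY_t=-F(Y_t)dt+Z_tdB_t+dK_t$, $t\ge0$, has a solution with $|Y_t|\equiv1$, besides the zero solution.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $u$ be a smooth periodic solution of \eqref{hjb}, and fix a number $t_1$. By It\^o's formula, $Y_t=u(t_1-t,B_t)$ solves the $G$-BSDE on every compact interval on which it is defined, with
\[
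Z^i_t=Du^i(t_1-t,B_t),\qquad dK^i_t=\tfrac12\tr\big[D^2u^i\,d\langle B\rangle_t\big]-G(D^2u^i)\,dt .
\]

(i) Take $u$ from Theorem \ref{blowup}, extended by zero to negative times, and take $0<t_1<T\wedge T_*$.

(ii) Choose $t_0\in(0,T_*)$ with $T_*-t_0<T$, and let $\Phi=u(t_0,\cdot)$. Put $S_*=T-(T_*-t_0)>0$. For every $S\in(S_*,T)$, the process $\bar Y_t=u(t_0+T-t,B_t)$ is a solution on $[S,T]$. There it stays in a compact subset of $\R^n\setminus\{0\}$. If $Y$ is a bounded solution, it follows that $|f(Y_t)-f(\bar Y_t)|\le C_S|Y_t-\bar Y_t|$ on $[S,T]$. By \eqref{mild} and Gronwall's inequality, $Y=\bar Y$ on $[S,T]$. But $|\bar Y_S|$ is deterministic and tends to $\infty$ as $S\downarrow S_*$, a contradiction.

(iii) Set $F(U(x))=-Q(x)$ and $F(0)=0$. By \eqref{expand}, this map is well defined and Lemma \ref{extend} applies. Then $U$ is a stationary solution of \eqref{hjb} with nonlinearity $F$, and we take $Y_t=U(B_t)$.
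\end{proof}

Part (iii) shows that Euclidean monotonicity also fails in its original role \cite{Peng91}, as a uniqueness condition on an infinite horizon, even for Lipschitz generators. For scalar $G$-BSDEs it does play this role, see Hu and Wang \cite{HW}.

The dimension in Theorem \ref{blowup} is optimal up to the numerical constant.

\begin{proposition}\label{dim}
Let $G$ be given by \eqref{G} with $d\le\nu^{-2}$. Let $n$ be arbitrary, and let $f:\R^n\to\R^n$ be continuous, satisfy \eqref{euclid}, and vanish at $0$. Then every smooth periodic solution of \eqref{hjb} with $u(0,\cdot)=0$ is identically zero.
\end{proposition}

\begin{proof}
Integrals are taken over the torus. For a smooth scalar function $w$ we have $\int|D^2w|^2=\int(\Delta w)^2$ and $\sum_j|\partial_{jj}w|\le\sqrt d\,|D^2w|$. Therefore
\[
\int\Delta w\,G(D^2w)\ge\alpha(1-\nu\sqrt d)\int(\Delta w)^2\ge0 .
\]
Next, approximate $\Delta u$ by second difference quotients, sum by parts, and use \eqref{euclid}. This gives $-\int\langle\Delta u,f(u)\rangle\le\mu\int|Du|^2$. Hence
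\[
\frac12\frac d{dt}\int|Du|^2=-\int\langle\Delta u,\partial_tu\rangle\le\mu\int|Du|^2 .
\]
So $Du\equiv0$. Then $\dot u=f(u)$, and \eqref{euclid} gives $u\equiv0$.
\end{proof}

\section{Applications}\label{sec5}

Consider $n$ agents, each of whom evaluates a terminal loss under volatility uncertainty. The aggregator of each agent depends on the continuation values of the others, so the vector of values solves \eqref{system}. For example, let
\[
f^i(t,y)=c^i_t-h_i\Big(y^i+\sum_{j\ne i}\kappa_{ij}y^j\Big),\qquad\sum_{j\ne i}|\kappa_{ij}|\le1,
\]
where $c\in M_G^2(0,T)$ is bounded and each $h_i$ is continuous and non-decreasing. The coefficients $\kappa_{ij}$ may have either sign, which allows both altruism and envy. If $y^i-y'^i=\|y-y'\|_\infty$, the argument of $h_i$ is at least as large at $y$ as at $y'$. So {\bf(H3$'$)} holds. By Theorem \ref{positive}(ii), every bounded terminal loss in $L_G^2(\Omega_T)$ determines a unique bounded value process, with no growth or further regularity condition on the $h_i$.

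When the interaction is stronger, its effect is already visible for a linear aggregator $f(y)=Ay$. Let $Y(\xi)$ be the corresponding solution. Let $A^\sharp$ be the matrix with the same diagonal as $A$ and with off-diagonal entries $|A_{ij}|$. For a matrix $S$, let $\operatorname{abs}(S)$ have entries $|S_{ij}|$.

\begin{proposition}\label{linear}
Let $G$ be nonlinear, $f(y)=Ay$ and $w\in[0,\infty)^n$. Then for each $i$,
\[
\sup\big(Y^i_0(\xi')-Y_0^i(\xi)\big)=\big(e^{TA^\sharp}w\big)^i,
\]
where the supremum is over bounded $\xi,\xi'\in L_G^2(\Omega_T)$ such that $|\xi'^j-\xi^j|\le w^j$ for all $j$.
\end{proposition}

\begin{proof}
Let $m^j(t)$ be the smallest quasi-sure bound of $|Y_t^j(\xi')-Y_t^j(\xi)|$. The function $m$ is bounded by Theorem \ref{lip}(ii), and it is lower semicontinuous because the paths are continuous. Take $N\ge\max_j|A_{jj}|$. Each $\int_0^te^{-Ns}dK^j_s$ is a $G$-martingale by \cite[Lemma 3.4]{HJPS1}, so
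\[
Y_t=\E_t\Big[e^{-N(T-t)}\xi+\int_t^Te^{-N(s-t)}(A+N)Y_s\,ds\Big].
\]
Since $\operatorname{abs}(A+N)=A^\sharp+N$, we get
\[
m(t)\le e^{-N(T-t)}w+\int_t^Te^{-N(s-t)}(A^\sharp+N)m(s)\,ds .
\]
The kernel is nonnegative, and iteration gives $m(t)\le e^{(T-t)A^\sharp}w$.

For the converse, let $\mathcal X_t$ be the set of bounded terminal values that depend only on the increments of $B$ after $t$. If $\xi\in\mathcal X_t$, then $Y_t(\xi)$ is deterministic, and $Y_s(\xi)=e^{(t-s)A}Y_t(\xi)$ for $s\le t$. Let $D^j(t)$ be the supremum of $Y_t^j(\xi')-Y_t^j(\xi)$ over pairs in $\mathcal X_t$ that satisfy the constraint. Then $D(T)=w$. We claim that
\begin{equation}\label{step}
D(t)\ge\operatorname{abs}(e^{hA})\,D(t+h),\qquad0\le t<t+h\le T .
\end{equation}

Fix $i$ and $\varepsilon\in(0,h)$. Let $s_j\in\{-1,1\}$ be the sign of $(e^{hA})_{ij}$, with $s_j=1$ if this entry is zero. For each $j$ choose an admissible pair $\xi_j,\xi'_j\in\mathcal X_{t+h}$ whose values $y_j,y'_j$ at time $t+h$ satisfy
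\[
s_j(y'_j-y_j)^j\ge D^j(t+h)-\varepsilon .
\]
By adding one constant vector to both $\xi_j$ and $\xi'_j$, we can translate $y_j$ and $y'_j$ by any common vector. We lower their coordinates other than the $j$th, so that $(\max_ly_l)^j=y_j^j$ and $(\max_ly'_l)^j=(y'_j)^j$ for all $j$.

Take the index $I$ of Lemma \ref{events} on $[t+h-\varepsilon,t+h]$, and put $\xi=\xi_I$ and $\xi'=\xi'_I$. This is an admissible pair in $\mathcal X_{t+h-\varepsilon}$. By \eqref{cond} and uniqueness, $Y_{t+h}(\xi)=y_I$. The process $Y(\xi)$ is bounded in terms of the $\xi_j$ alone. Keeping the pairs fixed, we may shorten the interval on which $I$ is constructed. By \eqref{mild}, as its length tends to zero,
\[
Y_t(\xi)\to e^{hA}\max_ly_l,\qquad Y_t(\xi')\to e^{hA}\max_ly'_l .
\]
Thus $D^i(t)\ge\sum_j|(e^{hA})_{ij}|(D^j(t+h)-\varepsilon)$, which proves \eqref{step}.

Finally, $\operatorname{abs}(e^{hA})=\mathrm{Id}+hA^\sharp+O(h^2)$. Iterating \eqref{step} with $h=T/k$ and letting $k\to\infty$, we obtain $D(0)\ge e^{TA^\sharp}w$.
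\end{proof}

For linear $G$ the same supremum equals $(\operatorname{abs}(e^{TA})w)^i$. As an illustration, take two agents with discount rate $\delta>0$, one altruistic and one envious:
\[
A=\begin{pmatrix}-\delta&b\\-b&-\delta\end{pmatrix},\qquad b>\delta,\qquad w=(1,1).
\]
Condition \eqref{euclid} holds with $\mu=-\delta$. Without volatility uncertainty, the sensitivity is $e^{-\delta T}(|\cos bT|+|\sin bT|)$, so distant payoffs are forgotten. With any amount of volatility uncertainty it equals $e^{(b-\delta)T}$, which grows exponentially with the horizon.

\appendix
\section{Appendix: Some estimates}

\begin{proof}[Proof of Lemma \ref{profile}]
We index the components by pairs $(m,\theta)$, where $1\le m\le d$ and $\theta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}^d$. Let $\Av$ denote the average over $\theta$. Inequalities \eqref{expand} and \eqref{add} are unchanged if $U$ or the scalar product is multiplied by a positive constant. We may therefore use the scalar product $\sum_m\Av[y^{m,\theta}y'^{m,\theta}]$, and it suffices to have $|U|$ constant and positive.

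Put $a=\sqrt{d-1}$, so that $\nu a\ge56$. Write $c_j=\cos(x_j+\theta_j)$ and define
\[
U^{m,\theta}(x)=a\,c_m+(1+c_m)\sum_{j\ne m}c_j .
\]
Fix $x,x'$ and, without loss of generality, $\lambda\ge\lambda'\ge0$. Set
\[
g_j=\cos(x_j-x'_j),\qquad E_j=\tfrac12(\lambda-\lambda')^2+\lambda\lambda'(1-g_j),\qquad E=\sum_jE_j .
\]

{\bf Step 1. The size of $\delta U$.} Say that a function of $\theta$ has type $S\subset\{1,\dots,d\}$ if the shift $\theta_j\mapsto\theta_j+\pi$ changes its sign for $j\in S$ and preserves it for $j\notin S$. Functions of different types are orthogonal for $\Av$. The functions $\delta c_j$ and $\delta(c_mc_j)$, $j\ne m$, have types $\{j\}$ and $\{m,j\}$.

Since $\Av[c_j(x)c_j(x')]=g_j/2$, we have $\Av[(\delta c_j)^2]=E_j$. For $j\ne m$,
\[
\Av\big[(\delta(c_mc_j))^2\big]=\tfrac14(\lambda-\lambda')^2+\tfrac12\lambda\lambda'(1-g_mg_j)\le\tfrac12(E_m+E_j),
\]
because $(1-g_m)(1-g_j)\ge0$. Let $X$ be the sum of the left side over all $m$ and all $j\ne m$. Then $0\le X\le a^2E$ and $|\delta U|^2=2a^2E+X$. Thus
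\begin{equation}\label{size}
2a^2E\le|\delta U|^2\le3a^2E .
\end{equation}
With $\lambda=1$ and $\lambda'=0$, the exact formula gives $|U|^2\equiv\frac54a^2d$. Inequality \eqref{add} follows from \eqref{size} and
\[
1-\cos(r\pm r')\le2(1-\cos r)+2(1-\cos r').
\]
The function $-\partial_{jj}U^{m,\theta}$ is the sum of those terms of the expansion of $U^{m,\theta}$ that contain $c_j$. By orthogonality, $|\delta\,\partial_{jj}U|\le|\delta U|$. The map $r\mapsto\alpha(r+\nu|r|)$ is positively homogeneous and $2\alpha$-Lipschitz. Hence $|\delta Q|\le2\alpha d|\delta U|$.

{\bf Step 2. The terms of order $a^2$.} Let $N_m=\sum_{j\ne m}|c_j|$. Since $1+c_m\ge0$,
\[
\alpha^{-1}Q^{m,\theta}=\Delta U^{m,\theta}+\nu|\partial_{mm}U^{m,\theta}|+\nu(1+c_m)N_m .
\]
The first term contributes $-(2a^2E+2X)\ge-4a^2E$ to $\alpha^{-1}\langle\delta U,\delta Q\rangle$. For the second, note that $\big|\delta|h|\big|\le|\delta h|$ for every real function $h$. By orthogonality and the Cauchy-Schwarz inequality, its contribution is at least $-|\delta U|^2\ge-3a^2E$.

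{\bf Step 3. The term of order $a^3$.} The functions $\delta N_m$ and $\delta(c_mN_m)$ have types $\emptyset$ and $\{m\}$. Therefore
\[
\Av\big[\delta U^{m,\theta}\,\delta\big((1+c_m)N_m\big)\big]=a\Av\big[\delta c_m\,\delta(c_mN_m)\big].
\]
Let
\[
\rho_m=\Av[N_m(x)]=\frac12\sum_{j\ne m}\big(|\cos x_j|+|\sin x_j|\big),
\]
and let $\rho'_m$ be the same quantity at $x'$. Then
\[
\rho_m,\rho'_m\ge\frac{a^2}2,\qquad|\rho_m-\rho'_m|\le\sum_{j\ne m}\sqrt{1-g_j}.
\]
Since $N_m$ does not depend on $\theta_m$,
\begin{align*}
2\Av\big[\delta c_m\,\delta(c_mN_m)\big]&=\lambda^2\rho_m+\lambda'^2\rho'_m-\lambda\lambda'g_m(\rho_m+\rho'_m)\\
&=(\lambda-\lambda')^2\rho_m+\lambda\lambda'(1-g_m)(\rho_m+\rho'_m)+(\lambda-\lambda')\lambda'(\rho_m-\rho'_m)\\
&\ge a^2E_m-\frac1{\sqrt2}\sum_{j\ne m}E_j .
\end{align*}
In the last line we used
\[
(\lambda-\lambda')\lambda'\sqrt{1-g_j}\le(\lambda-\lambda')\sqrt{\lambda\lambda'(1-g_j)}\le E_j/\sqrt2 .
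\]
Summing over $m$, we see that the third term contributes at least $\frac12(1-2^{-1/2})\nu a^3E\ge\nu a^3E/7$.

Combining Steps 2 and 3 with \eqref{size}, we conclude that
\[
\langle\delta U,\delta Q\rangle\ge\alpha a^2E\Big(\frac{\nu a}7-7\Big)\ge\alpha a^2E\ge\frac\alpha3|\delta U|^2 .\qedhere
\]
\end{proof}

\end{document}
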